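# Chunking in Wide ReLU Networks: Forgetting and Weight Averaging in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee & Storkey (2024) observed that a network trained on identically distributed chunks, one after another, forgets and falls short of offline training. They also found that averaging its end-of-chunk weights helps, and left a proof for neural networks open. We give one in the kernel regime, for fully connected ReLU networks of any fixed depth and polynomially large width, trained to zero squared loss on each chunk with bounded labels.

For uniform inputs on a high-dimensional sphere, growing chunks and polynomially many examples, we determine the asymptotic forgetting curve and the test loss of every weighted average of the checkpoints. Suppose that the chunk size and the sample size lie in different gaps between consecutive powers of the dimension. Then chunking multiplies the offline test loss by an explicit factor between one and two, and the increase is asymptotically half of the forgetting. Mean weight averaging removes all of this increase, while a moving average with fixed decay removes none.

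For any input distribution with well-separated examples, we also prove a finite-sample bound for the averaged network that does not depend on the chunk size.

## 1 Introduction

What does a neural network lose by receiving its data in pieces? Lee & Storkey (2024) isolated this question from the rest of continual learning (CL). In their *chunking setting*, a learner trains on $k$ chunks of $S$ examples in turn, all from one distribution. They found that smaller chunks give worse networks, although each chunk is fitted perfectly, and they attributed the drop to forgetting. Evaluating the mean of the end-of-chunk weights recovered part of it.

Their theory covers linear least squares with chunks large enough to determine every parameter. In that case each checkpoint ignores all earlier ones. A network is in the opposite position, since it has more parameters than a chunk can determine and each checkpoint depends on the whole history. They pose the neural network case as an open problem.

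We solve this problem for wide ReLU networks in the kernel regime, under squared loss. The mechanism is as follows. Some components of the target can be learnt from all $n=kS$ examples but not from one chunk. The network also uses these components to memorise the current chunk, so every chunk disturbs them. This disturbance causes both the forgetting and the extra test loss, and averaging cancels it.

Our results, all for such networks, are these:

- **Exact chunking curves.** For uniform inputs on the sphere in dimension $d\to\infty$, with $S\to\infty$ and $n$ at most polynomial in $d$, one explicit recursion gives the test loss, the forgetting and the effect of any weighted average (Theorems 1 and 2).
- **The gap is half of the forgetting, and the mean closes it.** This holds in the same setting when $d^j\ll S\ll d^{j+1}$ and $d^\ell\ll n\ll d^{\ell+1}$ with $j<\ell$. Label noise is not required (Corollary 1 and Theorem 2).
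- **General inputs.** For well-separated inputs, the averaged network obeys one bound for all chunk sizes. With label noise, the last checkpoint pays for every kernel eigenvalue between $1/n$ and $1/S$ (Theorem 3). Weaker bounds hold under randomly recurring task shift (Corollary 2).

## 2 Preliminaries and Related Work

Sufficiently wide networks behave like linear models governed by the neural tangent kernel, or NTK (Jacot et al., 2018; Allen-Zhu et al., 2019; Arora et al., 2019). Fitting chunks in turn is then a sequence of projections (Doan et al., 2021; Evron et al., 2022). In high dimension, the high-degree part of the kernel acts as a ridge penalty (Liang & Rakhlin, 2020; Ghorbani et al., 2021). We use all three ideas. Offline learning on the sphere is our case $k=1$, and its loss is known from Ghorbani et al. (2021), Misiakiewicz (2022) and Xiao et al. (2022).

The closest work is that of Karakida & Akaho (2022). They used the non-rigorous replica method to predict learning curves for sequential NTK training on a common target. Our recursion for the last checkpoint has the form of their prediction. We prove it at finite width and uniformly over polynomially many chunks, which requires relative control of coefficients that tend to zero. We also determine the loss of checkpoint averages and the loss on past training examples. Karpel et al. (2026) analyse regularised continual learning in high-dimensional linear regression.

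Iterate averaging is well understood for stochastic gradient steps (Bach & Moulines, 2013; Dieuleveut & Bach, 2016; Jain et al., 2017; Zou et al., 2021). It has also been studied for proximal and block Kaczmarz steps (Wang et al., 2017; Goldshlager et al., 2025). Our proof of Theorem 3 combines the covariance argument of that literature with leave-one-out identities in the spirit of Mourtada & Rosasco (2022). It covers every chunk size from $1$ to $n$ without a kurtosis assumption. Recursions resembling ours describe SGD on least squares (Paquette et al., 2021), and the factor in Corollary 1 is analogous to the misadjustment of adaptive filters (Widrow et al., 1976).

## 3 The Chunking Setting

**Data.** Examples $(x,y)$ are i.i.d., with $x$ a unit vector in $\mathbb R^d$ and $|y|\le1$. They arrive in $k$ chunks of size $S$, and $n=kS$. Put
$$f^*(x)=\mathbb E[y\mid x],\qquad \sigma^2(x)=\operatorname{Var}(y\mid x),\qquad \sigma^2=\mathbb E\,\sigma^2(x).$$
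Functions carry the $L^2$ norm of the input distribution. We write $A\ll B$ for $A/B\to0$.

**Network.** There are $H\ge1$ hidden layers, with $H$ fixed, each of width $m\ge\max(d+1,n^{80})$:
$$h^0=\frac{(x,1)}{\sqrt2},\qquad h^l=\sqrt{\frac2m}\operatorname{ReLU}(W^lh^{l-1}),\qquad \tilde f(\theta,x)=W^{H+1}h^H .$$
The initial weights $\theta_0$ are independent standard Gaussians. The model is
$$f(\theta,x)=\frac{\tilde f(\theta,x)-\tilde f(\theta_0,x)}{\sqrt{H+1}}.$$
Its NTK is $K(\langle x,x'\rangle)$, where, for a constant $c_H>0$ (Appendix B),
$$K(u)=\sum_{i\ge0}a_iu^i,\qquad a_i>0,\qquad \sum_i a_i=1,\qquad \sum_{i\ge L}a_i\ge c_HL^{-1/2}\quad(L\ge1). \tag{1}$$

**Training.** On chunk $t$, start at $\theta_{t-1}$ and run gradient descent on $\frac1{2S}\sum(f(\theta,x)-y)^2$. All layers are trained, with a learning rate in $(0,1]$ and the convention $\operatorname{ReLU}'(0)=0$. The limit is $\theta_t$. If there is no limit, set $\theta_t=\theta_{t-1}$.

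Offline learning is this procedure with one chunk of size $n$, and gives $\theta^{\rm OFF}$. We compare it with $\theta_k$, with $\theta^{\rm MEAN}=\frac1k\sum_{t=1}^k\theta_t$, and with the exponential moving average $\theta^{\rm EMA}$ of $\theta_1,\dots,\theta_k$ with a fixed decay $\alpha\in[0,1)$.

**Evaluation.** The test loss $\mathcal L(\theta)$ is the expected squared error on a fresh example. For $s<t$, the *forgetting* $F_{s,t}$ is the expected squared error of $\theta_t$ on a training example from chunk $s$. Expectations include the data and the initialisation. At evaluation, outputs are clipped to $[-n,n]$, which only serves to control the rare event that training misbehaves.

## 4 Analysis of the Chunking Setting

The exact results hold in the following regime.

**Spherical regime.** The inputs are uniform on the sphere, $d\to\infty$, $S\to\infty$, and $n\le d^\nu$ for a fixed $\nu\ge1$. The conditional law of the labels may vary arbitrarily with $d$.

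Let $N_i\sim d^i/i!$ be the dimension of the spherical harmonics of degree $i$, and let $f_i^*$ be the degree-$i$ part of $f^*$. Define
$$q_i=\frac{a_i}{z+Sa_i/N_i},\qquad p_i=\frac{S}{N_i}\,q_i, \tag{2}$$
where $z\in(0,1)$ is the unique number for which $\sum_iq_i=1$. One chunk removes, on average, a fraction $p_i$ of the error in degree $i$. The $q_i$ describe how the fit of a single example is shared among the degrees.

Starting from $E_i(0)=\|f_i^*\|^2$, set
$$E_i(t)=(1-p_i)^2E_i(t-1)+q_ip_iR_t,\qquad R_t=\sigma^2+\sum_iE_i(t). \tag{3}$$
These linear equations have a unique solution because $\sum_iq_ip_i<1$. For $s\le t$, put
$$C_{s,t}=C_{t,s}=\sigma^2+\sum_i(1-p_i)^{t-s}E_i(s),\qquad \beta_{t-s}=\sum_iq_i(1-p_i)^{t-s}.$$

**Theorem 1** (proved in Appendix C). *In the spherical regime, uniformly over $1\le t\le k$ and $1\le s<t$,*
$$\mathcal L(\theta_t)=R_t+o(1),\qquad F_{s,t}=R_t-2\beta_{t-s}C_{s,t}+\beta_{t-s}^2R_s+o(1).$$

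### 4.1 Performance and Forgetting

Between powers of the dimension, the recursion has a closed form. Write
$$b_j=\sum_{i>j}a_i,\qquad R^*=\sigma^2+\sum_{i>\ell}\|f_i^*\|^2 .$$

**Corollary 1** (proved in Appendix D). *In the spherical regime, suppose that $d^j\ll S\ll d^{j+1}$ and $d^\ell\ll n\ll d^{\ell+1}$ for integers $0\le j<\ell$. Then*
$$\mathcal L(\theta^{\rm OFF})=R^*+o(1),\qquad \mathcal L(\theta_k)=\frac{2b_j}{b_j+b_\ell}\,R^*+o(1).$$
*If $s/k$ stays bounded away from $0$ and $1$, then*
$$\mathcal L(\theta_k)-\mathcal L(\theta^{\rm OFF})=\tfrac12F_{s,k}+o(1).$$

The factor $2b_j/(b_j+b_\ell)$ depends on the architecture but not on the target, and it grows as $j$ decreases. For one hidden layer and $\ell=2$, it is about $1.34$ when $j=1$ and $1.76$ when $j=0$. The gap is present without label noise whenever the target has non-vanishing energy above degree $\ell$. The last identity makes quantitative, in this regime, the claim of Lee & Storkey that forgetting accounts for the drop.

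## 5 Per-Chunk Weight Averaging

The same recursion describes the network whose parameters are an average of the checkpoints.

**Theorem 2** (proved in Appendices C and D). *In the spherical regime the following hold.*

1. *Uniformly over deterministic probability vectors $\omega$,*
$$\mathcal L\Big(\sum_{t=1}^k\omega_t\theta_t\Big)=\sum_{s,t=1}^k\omega_s\omega_tC_{s,t}+o(1).$$
2. *If $d^\ell\ll n\ll d^{\ell+1}$ for an integer $\ell\ge0$, then, however slowly $S$ grows,*
$$\mathcal L(\theta^{\rm MEAN})=\mathcal L(\theta^{\rm OFF})+o(1).$$
3. *Under the assumptions of Corollary 1, $\mathcal L(\theta^{\rm EMA})=\mathcal L(\theta_k)+o(1)$.*

For example, take $n\approx d^{10.5}$ and chunks of about $\log d$ examples. No chunk is large enough to learn a linear function. The averaged network nevertheless learns every degree up to ten, as the offline network does.

For other input distributions we need only a separation condition.

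**Separation.** There is an $\eta<1$ such that any two distinct examples, training or test, satisfy $\Pr(|\langle x,x'\rangle|>\eta)\le n^{-6}$. Choose an integer $L\ge1$ with $\eta^L\le n^{-18}$, put $c=\sum_{i\ge L}a_i$, and assume $c\ge1/n$.

If $\eta$ is a fixed negative power of $n$, we can take $c$ constant. If $\eta$ is any constant below one, (1) allows $1/c=O(\sqrt{\log n})$.

Let $\mathcal T$ be the integral operator of $K$ under the input distribution, with eigenvalues $\lambda_i$. Define
$$\mathcal A=\langle f^*,(I+n\mathcal T)^{-1}f^*\rangle,\qquad \mathcal V(S)=\frac1S\sum_i\min(1,S\lambda_i)\min(1,n\lambda_i).$$
The quantities $\mathcal A$ and $\mathcal V(n)$ are the usual approximation and variance terms of offline kernel ridge regression with penalty $1/n$.

**Theorem 3** (proved in Appendix E). *Assume separation and $\sigma_-^2\le\sigma^2(x)\le\sigma_+^2\le1$. For every factorisation $n=kS$,*
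$$\mathcal L(\theta^{\rm MEAN})-\sigma^2\le 20c^{-3}\big(\mathcal A+\sigma_+^2\mathcal V(n)+O(n^{-2})\big), \tag{4}$$
$$\mathcal L(\theta_k)-\sigma^2\ge\frac c8\,\sigma_-^2\,\mathcal V(S)-O(n^{-2}). \tag{5}$$
*The implicit constants depend only on $H$.*

The right side of (4) does not involve the chunk size. Taking $k=1$ in (5) shows that offline training also pays a multiple of $\mathcal V(n)$. The last checkpoint instead pays a multiple of
$$\mathcal V(S)\ \ge \sum_{i:\ 1/n\le\lambda_i\le1/S}\lambda_i ,$$
which can remain of order one while $\mathcal V(n)$ vanishes.

### 5.1 Application to Continual Learning

Part of this advantage survives task shift. Suppose that each chunk independently draws a task, meaning an input distribution, and then draws $S$ inputs from it. All tasks share the conditional law of the labels. The test loss and $\mathcal T$ refer to the mixture of the tasks.

**Corollary 2** (proved in Appendix E). *In this setting, under the assumptions of Theorem 3, (4) holds with its right side multiplied by $S$, and (5) holds with $\mathcal V(S)/S^3$ in place of $\mathcal V(S)$.*

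For instance, let the tasks be uniform on the cells of a partition of the sphere into a fixed number of equal parts. Fix $S$, $\sigma_->0$ and $\ell\ge1$. Let $f^*$ have degree at most $\ell$, and let $d^\ell\ll n\ll d^{\ell+1}$. Then $c$ can be taken constant, $\mathcal A$ and $\mathcal V(n)$ vanish, and $\mathcal V(S)\ge a_1-o(1)$. The averaged network therefore approaches the Bayes loss and the last checkpoint does not.

## 6 Conclusions

For wide ReLU networks on high-dimensional spheres, one recursion governs the chunking gap, the forgetting and the effect of weight averaging. Between powers of the dimension, the gap is half of the forgetting and the mean of the checkpoints removes it. For general separated inputs, averaging gives a guarantee that is independent of how the data are divided. Whether comparable statements hold for networks that learn features remains open.

## Appendix A: Limitations

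Our networks stay near their initialisation, and we have not optimised the large exponent in the width. We use squared loss and full-batch training within a chunk, so the results do not cover the ResNets in the original experiments. When $n$ is comparable to a power of $d$, Theorem 2 gives the loss of the mean but does not say that it equals the offline loss. The term $\mathcal A$ in Theorem 3 is an upper bound and may exceed the offline bias for a particular target. Corollary 2 loses powers of $S$ and requires independently drawn tasks.

## Appendix B: Reduction to the Linear Case

### B.1 The kernel

Let
$$\varkappa_0(s)=\frac12+\frac{\arcsin s}{\pi},\qquad \varkappa_1(s)=\frac1\pi+\int_0^s\varkappa_0 .$$
Set $s_0=\Theta_0=(1+u)/2$, $s_l=\varkappa_1(s_{l-1})$ and $\Theta_l=s_l+\varkappa_0(s_{l-1})\Theta_{l-1}$. Then $K=\Theta_H/(H+1)$ and $K(1)=1$.

All these series have nonnegative coefficients, and $K$ dominates a positive multiple of $\arcsin((1+u)/2)$ coefficientwise. The odd coefficients of $\arcsin$ are of order $i^{-3/2}$. Also, $((1+u)/2)^i$ has at least half of its coefficient mass in degrees $\ge i/2$. This gives (1).

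We use the following result.

**Theorem 4** (Arora et al., 2019, Theorem 3.1, at fixed depth). *For unit vectors $x,x'$ and $\epsilon,\delta\in(0,\frac12)$, if $m\ge C_H\epsilon^{-4}\log(1/\delta)$, then with probability at least $1-\delta$,*
$$|\langle\nabla f(\theta_0,x),\nabla f(\theta_0,x')\rangle-K(\langle x,x'\rangle)|\le\epsilon .$$

### B.2 The linear process

Choose a finite-dimensional feature map with $\langle\phi(x),\phi(x')\rangle=\sum_{i<L}a_i\langle x,x'\rangle^i$, so that $\|\phi\|^2=1-c$. For a chunk with feature matrix $\Phi$, put
$$U=(\Phi\Phi^\top+cI)^{-1},\qquad J=I-\Phi^\top U\Phi=(I+\Phi^\top\Phi/c)^{-1}.$$
With $y_t$ the label vector of chunk $t$, the *linear process* is
$$w_0=0,\qquad w_t=J_tw_{t-1}+\Phi_t^\top U_ty_t. \tag{6}$$

**Lemma 1.** *Assume separation. With probability $1-O(n^{-4})$, gradient descent fits every chunk exactly. Uniformly in $\omega$, $s$ and $t$,*
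$$\mathcal L\Big(\sum_t\omega_t\theta_t\Big)=\mathbb E\Big(\Big\langle\sum_t\omega_tw_t,\phi(x)\Big\rangle-y\Big)^2+O(n^{-2}),$$
$$F_{s,t}=\mathbb E\langle w_s-w_t,\phi(x')\rangle^2+O(n^{-2}),$$
*where $(x,y)$ is fresh and $x'$ belongs to chunk $s$.*

*Proof.* We may assume that $n$ is large. Constants depend only on $H$.

**Step 1: the gradients hardly move.** Fix an input. Write $g^l=W^lh^{l-1}$, $v^l=\partial\tilde f/\partial h^l$ and $\delta^l=\sqrt{2/m}\,\mathbf 1[g^l>0]\odot v^l$. The gradient of $\tilde f$ consists of the blocks $\delta^l(h^{l-1})^\top$ and $h^H$.

At initialisation, $g^l$ has i.i.d. Gaussian entries given $h^{l-1}$. Hence, with probability $1-O(1/m)$, every layer satisfies
$$\|W^l\|\le3\sqrt m,\quad \tfrac12\le\|h^l\|\le2,\quad \|g^l\|_\infty\le\log m,\quad \#\{i:|g^l_i|\le m^{-1/3}\}\le4m^{2/3}.$$
In particular, $\|v^l\|\le C\sqrt m$.

Multiplying $W^{l+1}$ on the right by a rotation fixing $h^l$ preserves its law and all later preactivations. Thus the part of $v^l$ orthogonal to $h^l$ has a uniform direction. The parallel part has entries at most $\|v^l\|\|h^l\|_\infty/\|h^l\|$. So $\|v^l\|_\infty\le C\log m$, again with probability $1-O(1/m)$.

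Perturb the weights by at most $B\in[1,\sqrt m]$ in Euclidean norm. Forward induction gives $\|\Delta g^l\|\le CB$ and $\|\Delta h^l\|\le CB/\sqrt m$. At most $CB^2m^{2/3}$ signs therefore change in each layer. It follows that $\|\Delta v^H\|\le B$ and
$$\|\Delta\delta^l\|\le Cm^{-1/2}\big(\|\Delta v^l\|+Bm^{1/3}\log m\big),\qquad \|\Delta v^{l-1}\|\le4\sqrt m\,\|\Delta\delta^l\|+CB.$$
By backward induction, the gradient changes by at most $CBm^{-1/6}\log m$.

**Step 2: ideal features.** Take $B=22n^3$ and $\epsilon=n^{-8}$, and consider the $n$ training inputs and one test input. Give example $a$ the feature $\psi_a=(\phi(x_a),\sqrt c\,\mathbf e_a)$, where the $\mathbf e_a$ are orthonormal.

By separation and Theorem 4, with probability $1-O(n^{-4})$ the Gram matrix of the initial gradients is entrywise within $2n^{-18}$ of that of the $\psi_a$. Positive semidefinite matrices satisfy $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$. By polar decomposition, we can therefore embed the $\psi_a$ isometrically in parameter space, within $\epsilon/2$ of the initial gradients. Step 1 then gives
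$$\|\nabla f(\theta,x_a)-\psi_a\|\le\epsilon\quad\text{for all }a\text{ and all }\|\theta-\theta_0\|\le B. \tag{7}$$
The network is continuous and piecewise polynomial along segments in parameter space, so (7) may be integrated along them.

Let $\Psi_t$ have rows $\psi_a$ for $a$ in chunk $t$, and let $P_t$ project onto its row space. Then $cI\preceq\Psi_t\Psi_t^\top\preceq SI$. Define
$$\vartheta_0=0,\qquad \vartheta_t=(I-P_t)\vartheta_{t-1}+\Psi_t^\top U_ty_t. \tag{8}$$
The two terms are orthogonal, so $\|\vartheta_t\|^2\le n/c\le n^2$. The $\phi$-part of $\vartheta_t$ is $w_t$, and the coordinate $\mathbf e_a$ changes only in the chunk containing $a$. Thus $\vartheta_t$ predicts $\langle w_t,\phi(x)\rangle$ on the test input. Its residual on an example $x'$ of chunk $s<t$ is $\langle w_s-w_t,\phi(x')\rangle$.

**Step 3: training.** Suppose inductively that $\|\theta_{t-1}-\theta_0-\vartheta_{t-1}\|\le1$. The initial residual vector on chunk $t$ then satisfies $\|\rho^0\|\le5n^{3/2}$.

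Let $\gamma\le1/S$ be the learning rate divided by $S$. While the iterates stay in the ball, (7) gives
$$\rho^{j+1}=\big(I-\gamma\Psi_t\Psi_t^\top+\gamma Z_j\big)\rho^j,\qquad \|Z_j\|\le3\epsilon S\le c/2 .$$
So the residual contracts by a factor $1-\gamma c/2$, and $\gamma\sum_j\|\rho^j\|\le2\|\rho^0\|/c$. The path length is at most $4\sqrt S\|\rho^0\|/c\le20n^3$. By induction the iterates remain in the ball, and they converge to zero loss.

By (7),
$$\|(I-P_t)(\theta_t-\theta_{t-1})\|\le2\epsilon\sqrt S\,\|\rho^0\|/c,\qquad \|\Psi_t(\theta_t-\theta_0)-y_t\|\le\epsilon\sqrt S\,B .$$
Hence $\theta_t-\theta_0$ obeys (8) up to an error of $32\epsilon n^4$. Projections do not expand errors, so $\|\theta_t-\theta_0-\vartheta_t\|\le32\epsilon n^5$. This closes the induction on $t$.

The same estimate holds for convex combinations of checkpoints. Their outputs therefore differ from the linear predictions by $O(n^{-3})$. After clipping, both lie in $[-n,n]$, so the squared errors differ by $O(n^{-2})$. The exceptional event also contributes $O(n^{-2})$. ∎

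### B.3 Leaving one example out

Delete example $a$ from a chunk, and mark the resulting quantities with a prime. The Sherman–Morrison and block inverse formulas give
$$J'-J=\frac{J'\phi_a\phi_a^\top J'}{v_a},\qquad \Phi^\top U\mathbf e_a=\frac{J'\phi_a}{v_a},\qquad v_a:=c+\phi_a^\top J'\phi_a=\frac1{U_{aa}}\in[c,1]. \tag{9}$$
If $\rho$ is the residual vector before training, then the residual on $a$ after training on the other examples is $v_a(U\rho)_a$.

**Lemma 2.** *With $T=\mathbb E\,\phi\phi^\top$ and $\bar J=\mathbb EJ$,*
$$(I+ST/c)^{-1}\preceq\bar J\preceq(I+ST)^{-1}.$$

*Proof.* The first inequality is operator convexity of the inverse. By (9),
$$\mathbb E[J\mid J']\preceq J'-J'TJ'\preceq(J'^{-1}+T)^{-1}.$$
The last expression is operator monotone and concave in $J'$. Induction on $S$ gives the second inequality. ∎

## Appendix C: Proof of Theorem 1 and Theorem 2(1)

We need one result from random matrix theory. Let $Q_i(\cdot)$ be the degree-$i$ Gegenbauer polynomial of the sphere, normalised by $Q_i(1)=1$. We also write $Q_i$ for the positive semidefinite $S\times S$ matrix with entries $Q_i(\langle x_a,x_b\rangle)$.

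**Theorem 5** (Misiakiewicz, 2022; Xiao et al., 2022). *Fix $j\ge1$. If $d\to\infty$ and $S/N_j\to\chi\in(0,\infty)$, the empirical spectral distribution of $Q_j$ converges weakly, in probability, to the Marchenko–Pastur law $\mu_\chi$ of mean one and ratio $\chi$.*

For $a,b>0$, the Marchenko–Pastur equation reads
$$\int\frac{d\mu_\chi(\lambda)}{b+a\lambda}=\frac1z,\qquad\text{where } z>0\text{ solves }\ \frac bz+\frac a{z+a\chi}=1. \tag{10}$$

Take $\eta=d^{-1/4}$ and $L=\lceil72\nu\rceil$. Separation holds for large $d$, since $\Pr(|\langle x,x'\rangle|>\eta)\le2e^{-\sqrt d/2}$. By Lemma 1, it suffices to study (6). Constants may now depend on $H$ and $\nu$.

From (2), for large $d$, we have $z\ge c/2$ and $\sum_{i\ge L}q_i\ge c/2$. Also $p_i\asymp\min(1,S/N_i)$ for $i<L$, and $\sup_{i\ge L}p_i=o(1/k)$. Consequently,
$$\Gamma:=\sum_iq_ip_i\le\sum_i\frac{q_i}{2-p_i}\le1-\frac c6. \tag{11}$$
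Unrolling (3) then gives $\max_tR_t\le6R_0/c$, where $R_0=\mathbb Ey^2\le1$.

### C.1 An exact recursion

Write $\sum_{i<L}a_iu^i=\sum_{i<L}\kappa_iQ_i(u)$. Since $Q_i(u)\to u^i$ as $d\to\infty$, we have $\kappa_i\to a_i$. Put $\kappa_i=0$ for $i\ge L$. We may take the coordinates of $\phi$ to be orthonormal harmonics, multiplied by $\sqrt{\kappa_i/N_i}$ in degree $i$.

Let $e_t=\langle w_t,\phi\rangle-f^*$. Let $\hat E_i(t)$ be the expected squared norm of its degree-$i$ part, and put $\hat R_t=\sigma^2+\sum_i\hat E_i(t)$. In sums over $r$, we include the label noise as an extra degree $r=\infty$, with $Q_\infty=I$, $p_\infty=0$ and $\hat E_\infty=\sigma^2$.

Given their inner products, the inputs of a chunk are uniformly rotated. So, by the addition formula, any bounded matrix function $M$ of those inner products satisfies
$$\mathbb E\,\rho^\top M\rho=\sum_r\hat E_r(t-1)\,\mathbb E\operatorname{tr}(MQ_r),\qquad \rho=y_t-\Phi_tw_{t-1}. \tag{12}$$

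The map from $e_{t-1}$ to the conditional mean of $e_t$ is linear and commutes with rotations. It therefore multiplies degree $i$ by a scalar $1-\hat p_i$. Taking the trace over that degree gives
$$\hat p_i=\frac{\kappa_i}{N_i}\,\mathbb E\operatorname{tr}(UQ_i).$$
The degree-$i$ part of $e_t-e_{t-1}$ has squared norm $(\kappa_i^2/N_i)\,\rho^\top UQ_iU\rho$. Separating mean from variance and using (12),
$$\hat E_i(t)=(1-\hat p_i)^2\hat E_i(t-1)+\sum_rV_{ir}\hat E_r(t-1), \tag{13}$$
where
$$V_{ir}=\frac{\kappa_i^2}{N_i}\,\mathbb E\operatorname{tr}(UQ_iUQ_r)-\mathbf 1_{i=r}\,\hat p_i^2 .$$
Each $V_{ir}$ is a variance, hence nonnegative. Since $U^{-1}=\sum_{r<L}\kappa_rQ_r+cI$,
$$\sum_{r<L}\kappa_rV_{ir}+cV_{i\infty}=\kappa_i\hat p_i(1-\hat p_i). \tag{14}$$

### C.2 The coefficients

**Lemma 3.** *For $i<L$, uniformly in $r$,*
$$\hat p_i=p_i+o(p_i),\qquad V_{ir}=\frac{q_ip_i(1-p_r)^2}{1-\Gamma}+o(p_i).$$

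*Proof.* It suffices to argue along a subsequence on which every $S/N_i$ converges in $[0,\infty]$. Call a degree *low*, *critical* or *high* according as this limit is infinite, positive and finite, or zero. Degree $0$ is low, and at most one degree is critical. Let $b$ be the sum of $a_i$ over the high degrees. We also count $r=\infty$ as high.

We have $\mathbb E\|Q_r-I\|_F^2=S(S-1)/N_r$. Moreover, $\|UQ_iU\|\le1/(c\kappa_i)$ because $\kappa_iQ_i\preceq U^{-1}$. For $r\ge L$, these give
$$|V_{ir}-V_{i\infty}|\le\frac{CS^{3/2}}{N_i\sqrt{N_L}}=o(p_i).$$
So only $r<L$ and $r=\infty$ need attention.

Suppose that $i$ is low. On degree $i$, the matrices $\bar J$ and $T$ equal $1-\hat p_i$ and $\kappa_i/N_i$. Lemma 2 gives $\hat p_i\to1$, and (14) gives $V_{ir}\to0$. This is the claim, as $p_i\to1$ and $q_i\to0$.

For the other degrees, let $\tau=S^{-1}\mathbb E\operatorname{tr}$, and write $M\approx M'$ when $S^{-1}\mathbb E\|M-M'\|_F^2\to0$. Put $M_i=\kappa_iU^{1/2}Q_iU^{1/2}$. These matrices lie between $0$ and $I$, and $\sum_{i<L}M_i+cU=I$. Hence
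$$M_i\approx0\ \text{ (low)},\qquad M_i\approx a_iU\ \text{ (high)},\qquad M_j\approx I-bU\ \text{ (critical)}. \tag{15}$$
The first relation holds because $M_i$ has rank at most $N_i$. The second holds because $Q_i\approx I$, and the third follows by subtraction.

We claim that
$$\tau(U)=\frac1z+o(1),\qquad \tau(U^2)=\frac1{z^2(1-\Gamma)}+o(1). \tag{16}$$
If no degree is critical, the same subtraction gives $bU\approx I$. Since $z\to b$ and $\Gamma\to0$, (16) follows.

If $j$ is critical, then $U^{-1}$ differs from $a_jQ_j+bI$ by a matrix of rank $o(S)$ and a matrix $\approx0$. Equation (10), with $a=a_j$, is the limit of the equation defining $z$. Theorem 5 and $\|U\|\le1/c$ give the first part of (16). Differentiating (10) in $b$ gives the second, since $\Gamma=a_j^2\chi/(z+a_j\chi)^2+o(1)$.

In the critical case, up to $o(1)$,
$$b/z=1-q_j,\qquad q_j=a_j(1-p_j)/z,\qquad p_j=\chi q_j,\qquad \Gamma=q_jp_j .$$
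Substituting into (16) gives, again up to $o(1)$,
$$\tau(U-bU^2)=\frac{a_j(1-p_j)^2}{z^2(1-\Gamma)},\qquad \chi\,\tau\big((I-bU)^2\big)-p_j^2=\frac{q_jp_j(1-p_j)^2}{1-\Gamma}. \tag{17}$$

Finally, reading $M_\infty/\kappa_\infty$ as $U$,
$$\hat p_i=\frac S{N_i}\tau(M_i),\qquad V_{ir}=\frac{S\kappa_i}{N_i}\,\tau(M_iM_r/\kappa_r)-\mathbf 1_{i=r}\,\hat p_i^2 .$$
For $i$ not low, $S/N_i\asymp p_i$, so errors $o(1)$ in these traces suffice. By (15) and (16), $\tau(M_i)=q_i+o(1)$, which proves the claim for $\hat p_i$. The claim for $V_{ir}$ follows from (15) in four cases:

- If $r$ is low, the trace and $1-p_r$ both tend to zero.
- If $i$ and $r$ are high, use (16) and $\hat p_i^2=o(p_i)$.
- If one is high and the other critical, use the first identity in (17).
- If both are critical, use the second identity in (17). ∎

### C.3 Test losses

Put $Y_t=(1-\Gamma)^{-1}\sum_r(1-p_r)^2\hat E_r(t-1)$. By (13) and Lemma 3,
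$$\hat E_i(t)=(1-p_i)^2\hat E_i(t-1)+q_ip_iY_t+\epsilon_i(t).$$
Here $|\epsilon_i(t)|\le o(p_i)\hat R_{t-1}$ for $i<L$. The degrees $i\ge L$ do not change, so $\sum_{i\ge L}|\epsilon_i(t)|\le o(1/k)\hat R_{t-1}$.

Summing over $i$ gives $\hat R_t=Y_t+o(\hat R_{t-1})$. We may thus replace $Y_t$ by $\hat R_t$, with errors of the same form. Let $D=\max_{t\le k}\sum_i|\hat E_i(t)-E_i(t)|$. Subtracting (3), summing the geometric series and using (11),
$$D\le(1-c/6)D+o(1)\,(6R_0/c+D).$$
Therefore
$$D=o(R_0),\qquad \max_{t\le k}\hat R_t\le CR_0. \tag{18}$$
This holds uniformly over all initial errors and noise levels.

For $s\le t$, we have $\mathbb E\langle e_s,e_t\rangle=\sum_i(1-\hat p_i)^{t-s}\hat E_i(s)$. For $i<L$ and every integer $u\ge0$,
$$|(1-\hat p_i)^u-(1-p_i)^u|\le\frac{|\hat p_i-p_i|}{\min(\hat p_i,p_i)}\to0 .$$
For $i\ge L$ and $u\le k$, the difference is at most $kp_i=o(1)$. Hence, uniformly,
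$$\sigma^2+\mathbb E\langle e_s,e_t\rangle=C_{s,t}+o(1). \tag{19}$$
Expanding the square proves Theorem 2(1), and with it the first formula of Theorem 1.

### C.4 Forgetting

A past training example is not independent of later checkpoints, so it needs a separate argument. Fix an example $a$ in chunk $s$, and let $w'$ be the process with this example deleted. Put
$$\rho'_u=y_a-\langle w'_u,\phi_a\rangle,\qquad h=\Phi_s^\top U_s\mathbf e_a,\qquad \Pi=J_t\cdots J_{s+1}.$$
By (9), $\|h\|\le1/c$. The vector $w_s$ is affine in $y_a$ with slope $h$, and it equals $w_s'$ when $\rho'_s=0$. So $w_s-w'_s=\rho'_sh$ and $w_t-w'_t=\rho'_s\Pi h$. Thus
$$\langle w_s-w_t,\phi_a\rangle=\rho'_t-\hat\beta\rho'_s,\qquad \hat\beta=1-\langle\phi_a,h\rangle+\langle\phi_a,\Pi h\rangle. \tag{20}$$

Let $\zeta\ge0$ be a uniformly bounded function of the inner products in chunk $s$. Use $\rho'_s=v_a(U\rho)_a$ in (12). We have $\|UQ_rU\|\le C$ for $r<L$, and $\|UQ_rU\|\le C(1+\|Q_r-I\|_F)$ otherwise. This gives
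$$\mathbb E[\zeta\rho_s'^2]\le C\,\mathbb E\zeta+o(1). \tag{21}$$

**The conditional mean of $\hat\beta$.** Given the first $s$ chunks, this mean is the bounded quantity
$$cU_{aa}+\sum_{i<L}(1-\hat p_i)^{t-s}(\kappa_iQ_iU)_{aa}.$$
We work along a subsequence as in Lemma 3. Applying that lemma to $S-1$ examples gives
$$\mathbb Ev_a=\sum_ia_i(1-p_i)+o(1)=z+o(1).$$
By (16), $\mathbb E(1/v_a)=1/z+o(1)$. Hence $\mathbb E[(v_a-z)^2/v_a]\to0$, and $U_{aa}-1/z\to0$ in probability.

Next, $(\kappa_iQ_iU)_{aa}-q_i\to0$ in probability for each $i<L$:

- For high $i$, this follows from $Q_i\approx I$.
- For low $i$, the entry equals $\langle\phi_a^{(i)},J'\phi_a\rangle/v_a$, where $\phi_a^{(i)}$ is the degree-$i$ part of $\phi_a$. Lemma 2 gives $\mathbb E\|J'\phi_a^{(i)}\|^2\to0$.
- For critical $i$, it follows because these entries and $cU_{aa}$ sum to one.

So the conditional mean differs from $\beta_{t-s}$ by $o(1)$ in probability.

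**The conditional variance of $\hat\beta$.** Reveal the later chunks in turn. The martingale increment at chunk $u$ is $\langle g,(J_u-\bar J)h_{u-1}\rangle$, where $g=\bar J^{t-u}\phi_a$, $h_s=h$ and $h_u=J_uh_{u-1}$. Let $J^{(b)}$ be $J_u$ with example $b$ deleted. By the Efron–Stein inequality and (9), the conditional variance of the increment is at most
$$\sum_b\mathbb E\Big[\langle J^{(b)}g,\phi_b\rangle^2\,(U_u\Phi_uh_{u-1})_b^2\Big]. \tag{22}$$

We show that the first factor is small. The function $x\mapsto\langle J^{(b)}g,\phi(x)\rangle$ is independent of $x_b$ and is $\sqrt L$-Lipschitz. By concentration on the sphere, its value at $x_b$ is within $d^{-1/4}$ of its mean, except with probability $e^{-\Omega(\sqrt d)}$. That mean has modulus at most $\|J^{(b)}\mathbb E\phi\|$.

Let $\hat\phi$ be the average of the other $S-1$ features of the chunk. The singular value decomposition of their feature matrix gives $\|J^{(b)}\hat\phi\|\le(S-1)^{-1/2}$. When their inputs have pairwise inner products of modulus at most $\eta$,
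$$\|\hat\phi-\mathbb E\phi\|^2=\|\hat\phi\|^2-\kappa_0\le\frac1{S-1}+\eta+|a_0-\kappa_0| .$$
Thus the first factor in (22) is uniformly $o(1)$, except with probability $e^{-\Omega(\sqrt d)}$. The exceptional events contribute $o(1)$ in total, since there are at most $n$ bounded terms.

The second factors telescope, because
$$\|U_u\Phi_uh_{u-1}\|^2\le c^{-1}h_{u-1}^\top(I-J_u)h_{u-1}\le c^{-1}\big(\|h_{u-1}\|^2-\|h_u\|^2\big).$$
So the conditional variance of $\hat\beta$ is uniformly $o(1)$. Together with (21) and the conditional mean, this shows
$$\mathbb E\big[\rho_s'^2(\hat\beta-\beta_{t-s})^2\big]\to0 .$$

**Conclusion.** We may now replace $\hat\beta$ by $\beta_{t-s}$ in (20). Example $a$ is independent of $w'$, so it acts as a fresh test example in $\mathbb E(\rho'_t-\beta_{t-s}\rho'_s)^2$.

It remains to compare $w'$ with $w$ on fresh examples. By exchangeability and (14),
$$\mathbb E\,h^\top Th=\frac1S\sum_iV_{i\infty}\le\frac1{cS}.$$
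So (21) shows that $\langle w_s-w'_s,\phi\rangle$ has expected squared norm $o(1)$. This difference then evolves as a noiseless error, and (18) gives the same conclusion at time $t$. Expanding the square with (19) proves the second formula of Theorem 1. ∎

## Appendix D: Proof of Corollary 1 and Theorem 2(2)–(3)

Let $d^\ell\ll n\ll d^{\ell+1}$. Then $\sup_{i>\ell}kp_i\to0$. So the noise and the degrees above $\ell$ contribute $R^*+o(1)$ to every $C_{s,t}$. After passing to a subsequence, there are two cases.

If $S\gg d^\ell$, then $p_i\to1$ and $q_i\to0$ for $i\le\ell$. Hence $C_{s,t}=R^*+o(1)$ for all $s,t\ge1$. This case includes offline learning.

If $S=O(d^\ell)$, then $k\to\infty$ and $kp_i\to\infty$ for $i\le\ell$. For each $\delta>0$, it follows that $C_{s,t}=R^*+o(1)$ whenever $|t-s|\ge\delta k$. The remaining pairs form a fraction at most $2\delta+1/k$ of all pairs, and $C_{s,t}$ is bounded.

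In both cases the mean has loss $R^*+o(1)$. This proves Theorem 2(2).

Now assume also that $d^j\ll S\ll d^{j+1}$ with $j<\ell$. Then $z\to b_j$. For $i\le j$ and $t\ge1$, we have $E_i(t)=o(1)$. For $i>j$, we have $p_i\to0$ and $q_i\to a_i/b_j$. Uniformly over $t\ge\delta k$,
$$R_t=R^*+\sum_{j<i\le\ell}q_ip_i\sum_{s=1}^t(1-p_i)^{2(t-s)}R_s+o(1).$$
Put $\beta=b_\ell/b_j$. The coefficients of the $R_s$ sum to $(1-\beta)/2+o(1)$, and those with $s<\delta k/2$ sum to $o(1)$.

Let $R=2R^*/(1+\beta)$ and $\Delta(\delta)=\limsup\max_{t\ge\delta k}|R_t-R|$. The last display gives $\Delta(\delta)\le\frac12\Delta(\delta/2)$. Since $\Delta$ is bounded, it vanishes. This proves the formula for $\mathcal L(\theta_k)$.

If $s/k$ stays away from $0$ and $1$, then $\beta_{k-s}\to\beta$ and $C_{s,k}=R^*+o(1)$. By Theorem 1, up to $o(1)$,
$$F_{s,k}=(1+\beta^2)R-\beta(1+\beta)R=(1-\beta)R=2(R-R^*).$$
This completes Corollary 1.

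Finally, $C_{s,t}=R+o(1)$ when $k-s$ and $k-t$ are bounded. The moving average puts all but $\alpha^u$ of its weight on the last $u$ checkpoints. Letting $u\to\infty$ after $d\to\infty$ proves Theorem 2(3). ∎

## Appendix E: Proof of Theorem 3 and Corollary 2

We first replace $K$ by its truncation to degrees below $L$. By separation, this changes $\mathcal T$ by $O(n^{-3})$ in Hilbert–Schmidt norm, so $\mathcal A$ changes by $O(n^{-2})$. The function
$$\lambda\mapsto\sqrt{\min(1,S\lambda)\min(1,n\lambda)/S}$$
is $\sqrt n$-Lipschitz, and $\mathcal V\le1$. By the Hoffman–Wielandt inequality, $\mathcal V$ also changes by $O(n^{-2})$. We may therefore take the $\lambda_i$ to be the eigenvalues of $T$, and
$$\mathcal A=\min_g\big\{\|f^*-\langle g,\phi\rangle\|^2+\|g\|^2/n\big\}.$$

By Lemma 1, it suffices to study (6). It is the sum of a *signal* process with labels $f^*(x)$ and a *noise* process with labels $\xi=y-f^*(x)$. The noise process has mean zero given the inputs, so the two contributions to the excess loss add.

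**The signal.** For a function $e$, put $D_S(e)=\mathbb E\,e(X)^\top Ue(X)$, where $X$ is a chunk of $S$ inputs. The matrix $U^{-1}$ has unit diagonal and dominates $cI$, so
$$\|e\|^2\le D_S(e)\le S\|e\|^2/c .$$
Let $e^+$ be the error after training on $X$ from error $e$. By Cauchy–Schwarz, $|e^+(x)-e(x)|^2\le e(X)^\top Ue(X)$, and so $\mathbb E\|e^+\|^2\le4D_S(e)$. The block inverse formula gives
$$D_{S+1}(e)\le D_S(e)+c^{-1}\mathbb E\|e^+\|^2\le5D_S(e)/c .$$
Now apply the leave-one-out residual formula to $S+1$ exchangeable inputs. Since $v_a\le1$ and $U^2\preceq U/c$,
$$\mathbb E\|e^+\|^2\le\frac{D_{S+1}(e)}{c(S+1)}\le\frac{5D_S(e)}{c^2S}. \tag{23}$$

Fix $g$ and put $u=f^*-\langle g,\phi\rangle$. Extend $g$ by zeros in the coordinates $\mathbf e_a$. Orthogonality in (8) gives
$$\mathbb E\|\vartheta_t-g\|^2=\mathbb E\|\vartheta_{t-1}-g\|^2-\mathbb ED_S(\langle w_{t-1}-g,\phi\rangle)+D_S(u).$$
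Sum over $t$, and use $e_{t-1}=\langle w_{t-1}-g,\phi\rangle-u$. Since $D_S$ is a nonnegative quadratic form,
$$\sum_{t=1}^k\mathbb ED_S(e_{t-1})\le2\|g\|^2+4n\|u\|^2/c. \tag{24}$$
By convexity, (23) and (24), the signal contributes at most $20c^{-3}\mathcal A$ to the excess loss of the mean.

**The noise.** Put $\bar P=I-\bar J$. Lemma 2 says that
$$ST\preceq\bar P\bar J^{-1}\preceq ST/c. \tag{25}$$
Write the noise process as $w_t=\bar Jw_{t-1}+\Delta_t$, with martingale differences
$$\Delta_t=(J_t-\bar J)w_{t-1}+A_t\xi_t,\qquad A=\Phi^\top U .$$
We have $AA^\top=J(I-J)/c$. Induction then gives $\mathbb E\,w_tw_t^\top\preceq(\sigma_+^2/c)I$, since $J^2+J(I-J)\preceq I$. Hence
$$\mathbb E\,\Delta_t\Delta_t^\top\preceq\frac{\sigma_+^2}c\,\mathbb E\big[(J-\bar J)^2+J(I-J)\big]=\frac{\sigma_+^2}c\,\bar P\bar J. \tag{26}$$

For a lower bound, expand $\mathbb E(A-\bar J\Phi^\top)(A-\bar J\Phi^\top)^\top\succeq0$. Using $A\Phi=I-J$ and (25),
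$$\mathbb E\,\Delta_t\Delta_t^\top\succeq\sigma_-^2\,\mathbb EAA^\top\succeq\sigma_-^2\big(2\bar P\bar J-S\bar JT\bar J\big)\succeq\sigma_-^2\,\bar P\bar J. \tag{27}$$

Let $\bar p_i$ be the eigenvalues of $\bar P$. By (25)–(27) and orthogonality of the $\Delta_t$, the noise contribution of $\sum_t\omega_tw_t$ lies between $c\,\sigma_-^2\mathcal W$ and $\sigma_+^2\mathcal W/c$, where
$$\mathcal W=\frac1S\sum_i\sum_{s=1}^k\bar p_i^{\,2}\Big(\sum_{t\ge s}\omega_t(1-\bar p_i)^{t-s}\Big)^2 .$$
With both spectra in decreasing order, Lemma 2 gives
$$\tfrac12\min(1,S\lambda_i)\le\bar p_i\le c^{-1}\min(1,S\lambda_i).$$
For the mean,
$$\mathcal W=\frac1{Sk^2}\sum_i\sum_{u=1}^k\big(1-(1-\bar p_i)^u\big)^2\le\frac1n\sum_i\min(1,k\bar p_i)^2\le c^{-2}\,\mathcal V(n).$$
For the last checkpoint,
$$\mathcal W=\frac1S\sum_i\frac{\bar p_i\big(1-(1-\bar p_i)^{2k}\big)}{2-\bar p_i}\ge\frac{\mathcal V(S)}8 .$$
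This proves (4) and (5). ∎

**Task shift.** The chunks remain i.i.d., and the proof of Lemma 1 is unchanged. The first inequality of Lemma 2 still holds. Keeping a single example of the chunk gives $\bar J\preceq(I+T)^{-1}$. So (25) becomes
$$T\preceq\bar P\bar J^{-1}\preceq ST/c ,$$
and the upper bound for the noise grows by a factor $S$.

For the signal, use $\|e_t\|^2\le D_S(e_t)$ in place of (23), and apply (24) to $k+1$ chunks. This bounds its contribution by $8S\mathcal A/c$.

For the lower bound, use $\bar J/S$ in place of $\bar J$ in the expansion before (27). This yields $\mathbb E\,\Delta_t\Delta_t^\top\succeq\sigma_-^2\bar P\bar J/S$. Finally, $\bar p_i\ge\lambda_i/2\ge\min(1,S\lambda_i)/(2S)$, so the last checkpoint has $\mathcal W\ge\mathcal V(S)/(8S^2)$. This proves Corollary 2. ∎
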